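# On the SDoF of the MIMO Wiretap Channel With Alternating CSIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Awan, Zaidi and Sezgin found the secure degrees of freedom (SDoF) of the MISO wiretap channel when the channel state information at the transmitter (CSIT) alternates between perfect and delayed. Their optimum is attained by coding separately in each CSIT state. We determine how far this result extends. For i.i.d. Rayleigh fast fading, a known CSIT schedule and full channel knowledge at the receivers, we give the exact SDoF with $M$ transmit antennas, $a$ receiver antennas and $e$ eavesdropper antennas. Each link may have perfect, delayed or no CSIT, the nine joint states may have arbitrary frequencies, and the converse holds for all codes.

Three consequences follow in the nontrivial range $M>\max(a,e)$. First, with only perfect and delayed CSIT, separate coding is optimal for every schedule if and only if $M\ge a+e$, and the supremum of the factor gained by joint coding is exactly $(1+\sqrt2)/2$. Second, with all nine states this factor is at most $\min(M,a+e)/a$, and the bound is attained when $a\le e$. Third, when only the eavesdropper's channel is reported, with delay, the SDoF achieved by Yang, Kobayashi, Piantanida and Shamai is optimal, a question they left open.

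## I. Introduction

What a multi-antenna transmitter can achieve depends on when it learns the channel. Maddah-Ali and Tse [2] showed that even completely outdated CSIT increases the degrees of freedom of a broadcast channel. Tandon *et al.* [3] let the CSIT of each receiver alternate among perfect (P), delayed (D) and none (N). They found that coding across these states can beat coding in each state separately, an improvement known as a synergistic gain.

For the MIMO wiretap channel, the SDoF is known in several fixed states. We write the CSIT of the legitimate link first. State PP is covered by Khisti and Wornell [4]. Yang *et al.* [5] solved state DD. They also gave a common lower bound for DN and ND [5, Theorem 2] and left its converse open. Lashgari and Avestimehr [6] solved DN, where that lower bound turns out to be loose if the eavesdropper has more antennas than the receiver.

Under alternating CSIT, the exact results we know of concern single-antenna receivers. Awan, Zaidi and Sezgin [1, Theorem 1] proved that, for arbitrary frequencies of the four states in $\{P,D\}^2$, the SDoF is $1-\lambda_{DD}/3$. This is the average of the fixed-state values, and the synergistic gains in [1] appear only with two messages. Mukherjee, Tandon and Ulukus [7] solved the two-user MISO broadcast channel with confidential messages for all nine states, assuming that the frequencies are symmetric in the two users.

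We study the single-message model of [1] with any numbers of antennas, all nine states and no symmetry assumption. The two-receiver bounds of [1] are not addressed. Our contributions are as follows.

- Theorem 1 gives the SDoF as a minimum of at most nine explicit linear functions of the state frequencies.
- Theorem 2 settles the fixed state ND. The lower bound of [5] is tight there, although it is not always tight for DN.
- Theorems 3 and 4 identify the antenna configurations for which the separability in [1] survives, and bound sharply what joint coding can gain. They also show that the states PD and DP, which have equal SDoF, need not be interchangeable under alternation.

We now relate the proofs to earlier work. The coding scheme combines artificial noise [13], retransmission of overheard equations [2], [5], and the generation and later use of keys [11], [12]. The new observation is that a slot with perfect eavesdropper CSIT can carry retransmissions without producing any less key.

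The converse uses the discretization and collision estimate of Davoodi and Jafar [8]. We sort collisions by distance, as in the potential-theoretic proofs of projection theorems by Kaufman [9] and Falconer and Howroyd [10]. The resulting Lemma 2 says that a receiver whose channel is never reported learns, in effect, a coarse version of the *entire* input vector. Versions of the entropy ratio inequality of [5] and the least alignment lemma of [6] follow from it.

Section II describes the model, and Sections III–V state the results. Section VI gives the coding scheme and Section VII concludes. The converse is proved in the appendices.

*Notations:* Logarithms are to base 2, $[x]^+=\max(x,0)$, and $x^n=(x_1,\dots,x_n)$. We identify $\mathbb C^M$ with $\mathbb R^{2M}$, and $\lfloor\cdot\rfloor$ and $\|\cdot\|_\infty$ refer to real coordinates. The letter $C$ denotes constants that depend only on $(M,a,e)$.

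## II. System Model and Definitions

The receiver and the eavesdropper observe
$$
Y_t=\mathbf H_tX_t+\nu_t,\qquad Z_t=\mathbf G_tX_t+\nu_t',\qquad t=1,\dots,n,
$$
where $X_t\in\mathbb C^M$, $\mathbf H_t\in\mathbb C^{a\times M}$ and $\mathbf G_t\in\mathbb C^{e\times M}$. All channel and noise entries are independent $\mathcal{CN}(0,1)$. Let $\mathbf S_t$ be $\mathbf H_t$ stacked above $\mathbf G_t$. As in [7], both receivers know $\mathbf S^n$.

The CSIT schedule is a deterministic infinite sequence in $\{P,D,N\}^2$, known to all nodes, in which state $\sigma$ has limiting frequency $\lambda_\sigma$. In slot $t$ the first letter labels $\mathbf H_t$ and the second labels $\mathbf G_t$. The transmitter learns a matrix before choosing $X_t$ if its label is P, just afterwards if it is D, and never if it is N.

**Definition 1.** A code has a message $W$, uniform on a set of size $\lceil2^{nR}\rceil$. The input $X_t$ is a function of $W$, private randomness and the matrices learned so far, with $\sum_t\mathbb E\|X_t\|^2\le nP$. The decoder observes $(Y^n,\mathbf S^n)$.

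**Definition 2.** A rate $R$ is achievable if there are codes with vanishing error probability and $I(W;Z^n,\mathbf S^n)=o(n)$. Let $C_s(P)$ be the supremum of such rates. The SDoF is $d(\lambda)=\lim_{P\to\infty}C_s(P)/\log P$. Our proof shows that this limit exists and depends on the schedule only through $\lambda$.

If $M\le\max(a,e)$, the SDoF is $[M-e]^+$ both with perfect CSIT and with none [5, Section III-A], and hence for every schedule. **We therefore assume $M>\max(a,e)$ throughout.** Put
$$
m=\min(M,a+e),\quad b=m-a,\quad c=m-e,\quad s=a+e-m,\quad g=[a-e]^+ .
$$
Then $b,c\ge1$, $a=c+s$, $e=b+s$ and $g\le ac/m$. The number $s$ is the dimension in which the row spaces of $\mathbf H_t$ and $\mathbf G_t$ overlap.

## III. SDoF of the MIMO Wiretap Channel With Alternating CSIT

On the strip $0\le\theta\le c/m$, $\mu\ge0$, let $\gamma=c-\max(g,\theta a)$ and define $v_\sigma(\theta,\mu)$ as follows.

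| State $\sigma$ | $v_\sigma(\theta,\mu)$ |
|---|---|
| PP, DP, NP | $c+\theta s$ |
| PD, PN | $c$ |
| DD | $c-\min(\mu a,\theta b)$ |
| ND | $c-\theta b$ |
| DN | $c-\min(\mu a,\gamma)$ |
| NN | $c-\gamma$ |

**Theorem 1.** For $M>\max(a,e)$ and every $\lambda$,
$$
d(\lambda)=\min_{0\le\theta\le c/m,\ \mu\ge0}\Psi(\theta,\mu),\qquad
\Psi(\theta,\mu)=\frac{\mu a+\sum_\sigma\lambda_\sigma v_\sigma(\theta,\mu)}{1+\mu}.\tag{1}
$$
The minimum is attained with $\theta\in\{0,g/a,c/m\}$ and $\mu a\in\{0,\theta b,\gamma\}$.

*Proof.* Achievability is proved in Section VI and the converse in Appendix II. Here we locate the minimum.

On the strip, $\theta b\le\gamma$. For $\mu a\ge\gamma$, every $v_\sigma$ is independent of $\mu$ and at most $a$, so $\Psi$ is nondecreasing in $\mu$. The remaining region is cut by the lines $\theta=g/a$ and $\mu a=\theta b$ into convex polygons. On each of them $\Psi$ is a ratio of affine functions with positive denominator, so it is minimized at a vertex. All vertices are among the listed points. ∎

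**Remark 1.** For $a=e=1$, formula (1) reads
$$
d=1-\max\Big\{\lambda_{NN},\ \frac{\lambda_{NN}+\lambda_{DN}}2,\ \frac{\lambda_{NN}+\lambda_{ND}}2,\ \frac{\lambda_{NN}+\lambda_{DN}+\lambda_{ND}+\lambda_{DD}}3\Big\}.
$$
This contains [1, Theorem 1]. When $\lambda_{DN}=\lambda_{ND}$, the middle terms are redundant and we recover the single-user bound of [7, Theorem 1].

## IV. SDoF With Fixed CSIT

Let $d_\sigma$ be the SDoF when $\lambda_\sigma=1$.

**Theorem 2.** For $M>\max(a,e)$, the SDoF with delayed CSIT of the eavesdropper only is
$$
d_{ND}=\frac{a(m-e)}{m}.
$$

*Proof.* Here $\Psi$ is a convex combination of $a$ and $c-\theta b$. Both are at least $ac/m$, and $\Psi(c/m,0)=ac/m$. ∎

The other fixed states are read off from (1) in the same way. We get $d_\sigma=c$ whenever $\sigma$ contains a P, and
$$
d_{NN}=g,\qquad d_{DN}=\frac{ac}{c+\min(a,e)},\qquad d_{DD}=\frac{acm}{am+bc}.
$$
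These agree with [4]–[6].

**Remark 2.** Since $m=c+e$, we have $d_{ND}<d_{DN}$ exactly when $a<e$. For $(M,a,e)=(e+1,1,e)$, a delayed report from the receiver gives SDoF $1/2$, while a delayed report from the eavesdropper gives only $1/(e+1)$.

## V. Synergistic Gains of Alternating CSIT

Optimal separate coding in each state achieves $d_{\rm sep}(\lambda)=\sum_\sigma\lambda_\sigma d_\sigma$.

### A. Perfect and Delayed CSIT

**Theorem 3.** Let $M>\max(a,e)$, let $\lambda$ be supported on $\{P,D\}^2$, and put $\lambda_E=\lambda_{PP}+\lambda_{DP}$. Then
$$
d(\lambda)=c-\frac{c\,\big[ab\lambda_{DD}-s(b+a\lambda_E)\big]^+}{am+bc}.\tag{2}
$$
We have $d>d_{\rm sep}$ if and only if $M<a+e$ and $0<\lambda_{DD}<1$. The supremum of $d/d_{\rm sep}$ over all such $(M,a,e,\lambda)$ is $(1+\sqrt2)/2$.

*Proof.* In this case
$$
c-\Psi=\frac{\lambda_{DD}\min(\mu a,\theta b)-s(\mu+\theta\lambda_E)}{1+\mu},
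$$
which vanishes at the origin. Where it is positive, it does not decrease when we lower $\mu$ or $\theta$ until $\mu a=\theta b$. On that line it equals
$$
\frac{\theta\,[ab\lambda_{DD}-s(b+a\lambda_E)]}{a+\theta b},
$$
which is monotone in $\theta$. Comparing $\theta=0$ with $\theta=c/m$ gives (2).

Put $x=\lambda_{DD}$. Since $d_{\rm sep}=c-xbc^2/(am+bc)$,
$$
\frac d{d_{\rm sep}}-1=\frac{\min\{bcx,\ s(b(1-x)+a\lambda_E)\}}{am+bc(1-x)}.
$$
As $\lambda_E\le1-x$, this is positive exactly when $s>0$ and $0<x<1$.

The ratio is largest when $\lambda_E=1-x$. The first branch then increases with $x$ and the second is nonincreasing. Because $ae=bc+sm$, they meet at $1-x=u$, where $u=bc/(ae)$. Hence
$$
\max_\lambda\frac d{d_{\rm sep}}=1+\frac{u(1-u)}{m/e+u^2}\le\frac{1+u}{1+u^2}\le\frac{1+\sqrt2}2 .
$$
The last inequality is tight at $u=\sqrt2-1$. To approach the bound, choose $c/a$ near $\sqrt2-1$, take $M=e+c$, and let $e\to\infty$. ∎

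**Remark 3.** Let $(M,a,e)=(3,2,2)$ and $\lambda_{DD}=3/4$. If the remaining slots are DP, then $d=1$, the perfect-CSIT value. If they are PD, then $d=13/14$. Separate coding gives $25/28$ in both cases.

### B. All Nine States

**Theorem 4.** For $M>\max(a,e)$ and every $\lambda$, we have $d\le(m/a)\,d_{\rm sep}$. If $a\le e$, equality holds with $d>0$ for $\lambda_{ND}=a/m$ and $\lambda_{NN}=b/m$.

*Proof.* We have $d\le\Psi(0,0)=c(1-\lambda_{NN})+g\lambda_{NN}$. Every state other than NN has $d_\sigma\ge ac/m$, and $d_{NN}=g$. This gives the inequality.

For the stated frequencies, $g=0$ and $\sum_\sigma\lambda_\sigma v_\sigma=ac/m$ for every $\theta$. Hence $d=ac/m$, whereas $d_{\rm sep}=a^2c/m^2$. ∎

In particular, joint coding can gain a factor $M$ on the $(M,1,M-1)$ channel.

## VI. Coding Scheme

We use only $m$ transmit antennas. We first ignore the thermal noise and treat signals as linear forms in independent *source symbols*. These are *payload* symbols, which the receiver must recover, and *jamming* symbols, which it need not recover. A *repair symbol* is a form that the eavesdropper has already observed and the receiver still needs. All rank statements hold almost surely.

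### A. Elementary Modes

Each slot is used in one of seven modes.

1. In states PP, DP and NP, send $c$ payload symbols along an orthonormal basis of $\ker\mathbf G_t$. Add $s$ repair symbols on the first $s$ antennas.
2. Proceed as in mode 1, with $s$ more payload symbols in place of the repair symbols.
3. In states PD and PN, send $b$ jamming symbols in $\ker\mathbf H_t$ and $a$ payload symbols in its orthogonal complement, using orthonormal bases.
4. In states DD and ND, send $m$ payload symbols. The eavesdropper's first $b$ outputs become repair symbols.
5. In states DD and DN, send $m$ jamming symbols.
6. In any state, send $a$ payload symbols on the first $a$ antennas.
7. In any state, send $a$ repair symbols on the first $a$ antennas.

In modes 1, 2, 3, 6 and 7, the receiver recovers the payload and repair symbols by inverting an $a\times a$ matrix. In mode 4, it recovers the payload once it has the $b$ repair symbols.

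In modes 1 to 7 respectively, the dimension of the eavesdropper's observations grows by at most $0,\ s,\ e,\ e,\ e,\ \min(a,e),\ 0$. Let $k$ be the number of new source symbols minus this bound. Let $r$ be the number of new payload symbols, and let $q$ be the number of repair symbols sent minus the number created.

| Mode | $(r,k,q)$ | $k+\mu r+(\mu+\theta)q-\mu a$ |
|---|---|---|
| 1 | $(c,c,s)$ | $c+\theta s$ |
| 2, 3 | $(a,c,0)$ | $c$ |
| 4 | $(m,c,-b)$ | $c-\theta b$ |
| 5 | $(0,c,0)$ | $c-\mu a$ |
| 6 | $(a,g,0)$ | $g$ |
| 7 | $(0,0,a)$ | $\theta a$ |

### B. Allocation of the Modes

Split each frequency $\lambda_\sigma$ among the modes available in state $\sigma$, and let $\bar r,\bar k,\bar q$ be the resulting averages. Let $d^*$ be the maximum of $\min(\bar r,\bar k)$ subject to $\bar q\ge0$. This linear program is feasible and bounded, so duality gives
$$
d^*=\inf_{\mu,\beta\ge0}\ \frac1{1+\mu}\sum_\sigma\lambda_\sigma\max_{\text{modes of }\sigma}(k+\mu r+\beta q).
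$$
Put $\theta=\beta-\mu$, and consider the largest entry in the last column of the table among the modes of $\sigma$.

- For $0\le\theta\le c/m$, it is at least $v_\sigma(\theta,\mu)$.
- For $\theta<0$, it is at least $v_\sigma(0,\mu)$, using modes 2–6.
- For $\theta>c/m$, it is at least $v_\sigma(c/m,\mu)$. Here mode 7 replaces mode 4, since $\theta a\ge c-bc/m$.

Thus $d^*\ge\min\Psi$, and it remains to achieve $d^*$.

### C. Key Chaining and Security Analysis

Multiply an optimal allocation by a large integer $T$ and round down. Delete at most $C$ slots of mode 4, so that the total of $q$ is nonnegative. Put the mode-4 slots first, and fill unused repair positions with zeros. Call the result a *frame*. It has at most $T\lambda_\sigma$ slots in state $\sigma$, and the receiver recovers all its payload. The smaller of the totals of $r$ and $k$ is an integer $\delta\ge Td^*-C$.

At the end of a frame, the transmitter and receiver share the payload symbols and the receiver's outputs in mode 5. These shared forms, together with the eavesdropper's outputs, span all the source symbols. Indeed, in mode 3 the matrix $\mathbf G_t$ is injective on $\ker\mathbf H_t$, and in mode 5 the matrix $\mathbf S_t$ has rank $m$. The shared forms therefore have dimension at least $\delta$ modulo the eavesdropper's span.

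For almost every channel realization, almost every choice of $\delta$ linear combinations of the shared forms is independent modulo that span. By Fubini's theorem, one fixed choice works almost surely. Call these combinations the *key* of the frame.

Now concatenate $J$ frames. Let $\mathbf k_j$ be the key of frame $j$, and let $\mathbf p_j$ be its first $\delta$ payload symbols. For information vectors $\mathbf w_j\in\mathbb C^\delta$, set
$$
\mathbf p_{j+1}=\mathbf w_j+\mathbf k_j,\qquad 1\le j<J.
$$
All other source symbols form an artificial noise vector $\mathbf u$. The map from $(\mathbf w,\mathbf u)$ to the source symbols is triangular with unit diagonal, so the source symbols remain independent coordinates. The receiver recovers $\mathbf w$.

Suppose that a nonzero form $\sum_j\boldsymbol\alpha_j^{\mathsf T}\mathbf w_j$ lies in the eavesdropper's span. In source coordinates, that span is the direct sum of its spans in the individual frames. For the least $j$ with $\boldsymbol\alpha_j\ne0$, the component of the form in frame $j$ is $-\boldsymbol\alpha_j^{\mathsf T}\mathbf k_j$. This contradicts the choice of the key.

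Write the noiseless outputs of the receiver and the eavesdropper as $A\mathbf w+A'\mathbf u$ and $B\mathbf w+B'\mathbf u$. We have shown that
$$
\operatorname{rank}[A\ A']-\operatorname{rank}A'=(J-1)\delta,\qquad \operatorname{rank}[B\ B']=\operatorname{rank}B'.\tag{3}
$$

### D. Noise and Scheduling

Let $\mathbf w$ and $\mathbf u$ have independent $\mathcal{CN}(0,\eta P)$ entries. The precoding coefficients are bounded by polynomials in the channel norms, so some $\eta>0$ independent of $P$ meets the power constraint.

For a fixed matrix $U$, the ratio $\log\det(I+\eta PUU^*)/\log P$ tends to $\operatorname{rank}U$. By (3) and dominated convergence, the noisy outputs of the $J$ frames satisfy
$$
I(\mathbf w;Y|\mathbf S)-I(\mathbf w;Z|\mathbf S)=(J-1)\delta\log P+o(\log P).
$$
Independent copies of the construction form a memoryless wiretap channel with input $\mathbf w$. By the wiretap coding theorem ([14]; see [15] for general alphabets and cost constraints), this difference is an achievable secrecy rate per copy.

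It remains to fit the copies into the given schedule. A copy has at most $JT$ slots, of which at most $JT\lambda_\sigma$ are in state $\sigma$. Cut $\{1,\dots,n\}$ into $N>JT$ intervals of equal length, up to rounding. Each contains $\lambda_\sigma n/N+o(n)$ slots in state $\sigma$.

Start $(1-o(1))n/(NJT)$ copies in each of the first $N-JT$ intervals, and let each copy take its successive slots from successive intervals. Every interval then has enough slots of each state. The resulting SDoF is
$$
\Big(1-\frac{JT}N\Big)\frac{(J-1)\delta}{JT}.
$$
Letting $N$, then $J$, then $T$ tend to infinity gives $d^*$. ∎

## VII. Conclusion

We determined the SDoF of the Rayleigh MIMO wiretap channel for arbitrary frequencies of perfect, delayed and absent CSIT on its two links. For $M>\max(a,e)$ and the four states considered in [1], the separability found there holds for all schedules precisely when the row spaces of the two channels do not overlap. When they overlap, joint coding can help, by a factor whose supremum is $(1+\sqrt2)/2$. Once reports may be absent, the factor can be as large as the number of transmit antennas.

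## Appendix I. Entropy Lemmas

Let $\ell=\lceil\frac12\log P\rceil\ge2$, $L=2\ell$, and $\Lambda=\{0,\dots,2^\ell-1\}^{2M}\subset\mathbb C^M$. For $x\in\Lambda$ and $\tau\in\{0,\dots,\ell\}$, write $[x]_\tau=\lfloor2^{-\tau}x\rfloor\in\Lambda$. Note that $[x]_\ell=0$.

A *Gaussian matrix* has $M$ columns, at most $a+e$ rows, and i.i.d. $\mathcal{CN}(0,1)$ entries. It may depend on the other random variables present.

**Lemma 1.** Let $A$ and $B$ be Gaussian matrices with $i\le M$ and $j$ rows, where $i=0$ is allowed. For arbitrary random $\xi\in\Lambda$ and $\tau\in\{0,\dots,\ell\}$,
$$
H\big(\lfloor B\xi\rfloor\,\big|\,\lfloor A\xi\rfloor,[\xi]_\tau,\tau,A,B\big)\le2\min(j,M-i)\,\mathbb E\tau+C.
$$

*Proof.* The conditioning confines $\xi$ to a cube of side $2^\tau$. Hence $\lfloor B\xi\rfloor$ has at most $(C(1+\|B\|)2^\tau)^{2j}$ possible values.

Also, the last $M-i$ complex entries of $\xi$ have at most $2^{2(M-i)\tau}$ possible values. Given these and $\lfloor A\xi\rfloor$, the first $i$ entries have at most $(C(1+\|A_0^{-1}\|))^{2i}$ values, where $A_0$ is the leading $i\times i$ block of $A$.

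Both $\mathbb E\log(1+\|B\|)$ and $\mathbb E\log(1+\|A_0^{-1}\|)$ are finite. Taking expected logarithms of the two counts proves the claim. ∎

The next lemma is the main tool.

**Lemma 2.** Let $F=(F_1,\dots,F_k)$ be mutually independent Gaussian matrices with $j$ rows each. Let $\xi\in\Lambda^k$ and $Q$ be random variables with $I(F;\xi,Q)\le\kappa$. There is a function $\tau=\tau(\xi,Q)\in\{0,\dots,\ell\}^k$ such that $O=(\lfloor F_t\xi_t\rfloor)_t$ and $V=([\xi_t]_{\tau_t})_t$ satisfy
$$
H(O|F,Q)\ge H(V,\tau|Q)+2j\sum_t\mathbb E\tau_t-2\kappa-Ck\log\ell .
$$

*Proof.* Let $\rho$ be the conditional law of $\xi$ given $Q$. We suppress its dependence on $Q$. Put
$$
p(x,F)=\rho\{x':\lfloor F_tx_t'\rfloor=\lfloor F_tx_t\rfloor\text{ for all }t\},\qquad \bar p(x)=\mathbb E_{F'}\,p(x,F'),
$$
where $F'$ is an independent copy of $F$. Data processing for relative entropy gives
$$
\mathbb E\log\frac{\Pr(O|F,Q)}{p(\xi,F)}\le I(\xi;F|Q)\le\kappa .
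$$
The ratio $p/\bar p$ has mean one under the product of the laws of $F$ and $(\xi,Q)$. The Donsker–Varadhan inequality therefore gives $\mathbb E\log\big(p(\xi,F)/\bar p(\xi)\big)\le\kappa$. Adding the two bounds,
$$
H(O|F,Q)\ge-\mathbb E\log\bar p(\xi)-2\kappa.\tag{4}
$$

Given $x$ and $x'$, let $\tau_t\ge0$ be the least integer with $\|x_t-x_t'\|_\infty\le2^{\tau_t}$. The $j$ entries of $F_t'(x_t-x_t')$ are independent $\mathcal{CN}(0,\|x_t-x_t'\|^2)$. So the rounded images of $x_t$ and $x'_t$ agree with probability at most $C2^{-2j\tau_t}$, independently over $t$.

Let $B(x,\tau)=\{x':\|x_t-x_t'\|_\infty\le2^{\tau_t}\text{ for all }t\}$. Summing over the $(\ell+1)^k$ possible vectors $\tau$ gives
$$
\bar p(x)\le\big(C(\ell+1)\big)^k\max_\tau\ 2^{-2j\sum_t\tau_t}\rho(B(x,\tau)).\tag{5}
$$
Define $\tau(x,Q)$ as the lexicographically first maximizer.

For $v=([x_t]_{\tau_t})_t$, the set $B(x,\tau)$ is contained in
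$$
D(\tau,v)=\{x':\|[x_t']_{\tau_t}-v_t\|_\infty\le1\text{ for all }t\}.
$$
Each $x'$ belongs to at most $(3^{2M}(\ell+1))^k$ of the sets $D(\tau,v)$. After division by this number, the weights $\rho(D(\tau,v))$ sum to at most one. Gibbs' inequality now gives
$$
-\mathbb E\log\rho(B(\xi,\tau))\ge-\mathbb E\log\rho(D(\tau,V))\ge H(V,\tau|Q)-Ck\log\ell.
$$
Combining this with (4) and (5) proves the lemma. ∎

**Lemma 3.** Let $\mathbf S$ be a Gaussian matrix, and let $\xi\in\Lambda$ and $Q$ be random. Condition all entropies below on $(Q,\mathbf S)$. Call a fixed set $F$ of rows of $\mathbf S$ *$\kappa$-unknown* if $I(F;\xi,Q,\mathbf S\setminus F)\le\kappa$, and write $\varepsilon=C(\kappa+\log\ell)$.

(i) If $F\subseteq F'$ have $j\le M$ and $j'$ rows, and $F$ is $\kappa$-unknown, then
$$
H(\lfloor F\xi\rfloor)\ge\frac j{\min(j',M)}H(\lfloor F'\xi\rfloor)-\varepsilon.
$$

(ii) Suppose that $\mathbf S$ consists of $\mathbf H$ and $\mathbf G$, with $a$ and $e$ rows, and that $\mathbf G$ is $\kappa$-unknown. Then $y=\lfloor\mathbf H\xi\rfloor$ and $z=\lfloor\mathbf G\xi\rfloor$ satisfy
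$$
H(z)-H(z|y)\ge\frac sc\,H(y|z)-\varepsilon.
$$

*Proof.* Apply Lemma 2 with $k=1$ and side information $(Q,\mathbf S\setminus F)$. Put $h=H(V,\tau|Q,\mathbf S)$ and $\omega=2\mathbb E\tau$. Lemmas 2 and 1 give
$$
H(\lfloor F\xi\rfloor)\ge h+j\omega-\varepsilon,\qquad H(\lfloor F'\xi\rfloor)\le h+\min(j',M)\,\omega+C.
$$
Since $h\ge0$, (i) follows.

For (ii), take $F=\mathbf G$. Then $H(z)\ge h+e\omega-\varepsilon$, while Lemma 1 gives $H(y,z)\le h+m\omega+C$ and $H(z|y)\le h+b\omega+C$. Hence $H(y|z)\le c\omega+\varepsilon$ and $H(z)-H(z|y)\ge s\omega-\varepsilon$. ∎

## Appendix II. Converse Proof of Theorem 1

Fix an achievable rate $R$ and one of the pairs $(\theta,\mu)$ listed in Theorem 1. Put $\beta=\mu+\theta$. Let $\Omega$ consist of $W$ and the encoder's private randomness. We write $A\lesssim B$ for $A\le B+Cn\log\ell+o(n)$.

In NN slots the encoder never sees either matrix. We may therefore couple them so that the one with fewer rows consists of the first rows of the other. This changes neither $I(W;Y^n|\mathbf S^n)$ nor $I(W;Z^n|\mathbf S^n)$. In those slots, $\mathbf S_t$ now denotes the $\max(a,e)$ distinct rows.

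### A. Discretization

Write $\lfloor X_t\rfloor=2^\ell K_t+x_t$, with $K_t$ integer and $x_t\in\Lambda$. Put $\bar y_t=\lfloor\mathbf H_tx_t\rfloor$ and $\bar z_t=\lfloor\mathbf G_tx_t\rfloor$.

An integer vector $U$ of bounded dimension has $H(U)\le C(1+\mathbb E\|U\|^2)$. The power constraint thus gives $H(K^n)\le Cn$. The vectors
$$
\Delta_t=Y_t-2^\ell\mathbf H_tK_t-\bar y_t,\qquad \Delta_t'=Z_t-2^\ell\mathbf G_tK_t-\bar z_t
$$
have second moments at most $C$, and $\Delta_t-\nu_t$ is a function of $(\Omega,\mathbf S^n)$.

Given $\mathbf S^n$, the sequence $Y^n$ is a function of $(\bar y^n,K^n,\Delta^n)$. Hence
$$
I(W;Y^n|\mathbf S^n)\le I(W;\bar y^n|\mathbf S^n)+H(K^n)+h(\Delta^n)-h(\nu^n)\le I(W;\bar y^n|\mathbf S^n)+Cn .
$$
Also, $\bar z_t=\lfloor Z_t-2^\ell\mathbf G_tK_t\rfloor-\lfloor\Delta'_t\rfloor$, so $H(\bar z^n|Z^n,\mathbf S^n)\le Cn$. Fano's inequality and secrecy now give
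$$
nR\lesssim I(W;\bar y^n|\mathbf S^n),\qquad I(W;\bar z^n|\mathbf S^n)\lesssim0.\tag{6}
$$

### B. Coarsening the Input in ND Slots

Apply Lemma 2 to the inputs $x_t$ and matrices $F=(\mathbf H_t)$ of the ND slots. Let $Q$ consist of $W$, $\mathbf S^n\setminus F$, and the $\bar y_t$ of all other slots. The encoder never sees $F$, so $\kappa=0$.

Extend the resulting $\tau$ by zero to the other slots, and define
$$
\xi_t=[x_t]_{\tau_t},\quad y_t=\lfloor\mathbf H_t\xi_t\rfloor,\quad z_t=\lfloor\mathbf G_t\xi_t\rfloor,\quad
\hat y_t=\begin{cases}\xi_t&\text{in ND slots,}\\ y_t&\text{otherwise.}\end{cases}
$$
Write $\mathsf H(\cdot)=H(\cdot\,|\mathbf S^n,\tau)$. Conditioning on $\tau$ changes any entropy by at most $H(\tau)\le n\log(\ell+1)$. Lemma 2 and the chain rule therefore give
$$
\mathsf H(\hat y^n|W)+2a\sum_t\mathbb E\tau_t\lesssim\mathsf H(\bar y^n|W).
$$
Since $\|\bar y_t-2^{\tau_t}y_t\|_\infty\le C(1+\|\mathbf H_t\|)2^{\tau_t}$, counting gives
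$$
\mathsf H(\bar y^n)\lesssim\mathsf H(y^n)+2a\sum_t\mathbb E\tau_t.
$$
The two sums cancel in (6), leaving
$$
nR\lesssim\mathsf H(y^n)-\mathsf H(\hat y^n|W).\tag{7}
$$
Similarly, $\|z_t-2^{-\tau_t}\bar z_t\|_\infty\le C(1+\|\mathbf G_t\|)$, so $\mathsf H(z^n|\bar z^n)\le Cn$. By (6),
$$
\mathsf H(z^n)\lesssim\mathsf H(z^n|W).\tag{8}
$$

### C. A Comparison Eavesdropper in DN Slots

In DN slots, let $z_t'$ be the first $e$ entries of $(y_t,z_t)$. In other slots, let $z_t'=z_t$.

Apply Lemma 2 to the inputs $\xi_t$ and matrices $F=(\mathbf G_t)$ of the DN slots. Now let $Q$ consist of $\tau$, $\mathbf S^n\setminus F$, and the $z_t$ of all other slots. The pair $(\xi,Q)$ is a function of $(\Omega,\mathbf S^n\setminus F,\tau)$, so we may take $\kappa=H(\tau)$.

Call the resulting variables $V'$ and $\tau'$. Lemma 1 and then Lemma 2 give
$$
H(z'_{DN}|F,Q)\lesssim H(V',\tau'|Q)+2e\sum_t\mathbb E\tau_t'\lesssim H(z_{DN}|F,Q).
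$$
Hence $\mathsf H(z'^n)\lesssim\mathsf H(z^n)$. With (8), this gives
$$
0\lesssim\mathsf H(\hat y^n,z^n|W)-\mathsf H(z'^n).\tag{9}
$$

### D. Reduction to One Slot

We have $\mathsf H(y^n)\lesssim anL$. Also, $y^n$ is a function of $(\hat y^n,\mathbf S^n)$, so $\mathsf H(z'^n|y^n)\ge\mathsf H(z'^n|\hat y^n,W)$. Thus (7) implies both
$$
nR\lesssim anL-\mathsf H(\hat y^n|W)\quad\text{and}\quad nR\lesssim\mathsf H(y^n,z'^n)-\mathsf H(\hat y^n,z'^n|W).
$$
Add these to (9), with weights $\beta$ and $1-\theta$ respectively:
$$
\begin{aligned}
(1+\mu)nR\lesssim{}&\beta anL+(1-\theta)\big[\mathsf H(y^n,z'^n)-\mathsf H(\hat y^n,z'^n|W)\big]\\
&+\mathsf H(\hat y^n,z^n|W)-\mathsf H(z'^n)-\beta\,\mathsf H(\hat y^n|W).
\end{aligned}\tag{10}
$$

The vector $\tau$ may depend on future channels, so conditioning on it disturbs causality. To control this, let $\kappa_t=I(\mathbf S_t;\Omega,\mathbf S^{t-1},\tau)$. Since $\mathbf S_t$ is independent of $(\Omega,\mathbf S^{t-1})$,
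$$
\sum_t\kappa_t=I(\mathbf S^n;\tau|\Omega)\le n\log(\ell+1).\tag{11}
$$
Let $o_t$ be any discrete function of $(\Omega,\mathbf S^t,\tau)$ with finite entropy, and let $U$ be empty or $W$. The chain rule gives
$$
\begin{aligned}
\sum_tH(o_t|o^{t-1},U,\mathbf S^t,\tau)-\mathsf H(o^n|U)
&=\sum_{t<i}I(o_t;\mathbf S_i|o^{t-1},U,\mathbf S^{i-1},\tau)\\
&=\sum_iI(o^{i-1};\mathbf S_i|U,\mathbf S^{i-1},\tau).
\end{aligned}
$$
The last sum lies between $0$ and $\sum_i\kappa_i$. So every entropy in (10) may be expanded causally, within the permitted error.

For slot $t$, put
$$
\mathcal A=(y^{t-1},z'^{t-1},\mathbf S^t,\tau),\qquad \mathcal B=(\hat y^{t-1},z'^{t-1},W,\mathbf S^t,\tau).
$$
Note that $\mathcal B$ determines $\mathcal A$, and that $(\hat y^{t-1},z^{t-1})$ determines $z'^{t-1}$. In the expansion of (10), we remove conditioning from the third entropy and add conditioning to the last two. This gives
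$$
(1+\mu)nR\lesssim\beta anL+\sum_t\phi_t,\tag{12}
$$
where, omitting the time index,
$$
\phi=(1-\theta)\big[H(y,z'|\mathcal A)-H(\hat y,z'|\mathcal B)\big]+H(\hat y,z|\mathcal B)-H(z'|\mathcal A)-\beta H(\hat y|\mathcal B).
$$

### E. Bounds for the Individual States

We claim that a slot in state $\sigma$ satisfies
$$
\phi_t\le(v_\sigma-\theta a)L+C(\kappa_t+\log\ell).\tag{13}
$$

Let $F$ be any set of rows of $\mathbf S_t$ labelled D or N, and let $Q$ be $\mathcal A$ or $\mathcal B$ with $\mathbf S_t$ removed. Then $(\xi_t,Q)$ is a function of $(\Omega,\mathbf S^{t-1},\tau,\mathbf S_t\setminus F)$. The rows of $\mathbf S_t$ are independent, so $F$ is $\kappa_t$-unknown and Lemma 3 applies.

Below we suppress additive errors $C(\kappa_t+\log\ell)$. Under either conditioning, Lemma 1 with $\tau=\ell$ gives $H(y)\le aL$, $H(y,z)\le mL$ and $H(y|z)\le cL$.

Outside state DN we have $z'=z$, and so
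$$
\phi=\big[(1-\theta)H(y,z|\mathcal A)-H(z|\mathcal A)\big]+\big[\theta H(\hat y,z|\mathcal B)-\beta H(\hat y|\mathcal B)\big].\tag{14}
$$

*States containing a P.* Here $\hat y=y$. Since $\beta\ge\theta$ and $H(z|y,\mathcal B)\le H(z|y,\mathcal A)$,
$$
\phi\le(1-\theta)H(y|z,\mathcal A)-\theta I(y;z|\mathcal A).
$$
For PP, DP and NP, this is at most $(1-\theta)cL=(c+\theta s-\theta a)L$. For PD and PN, Lemma 3(ii) gives
$$
\phi\le(1-\theta a/c)H(y|z,\mathcal A)\le(c-\theta a)L.
$$

*State ND.* By Lemma 3(i), the first bracket in (14) is at most
$$
(c/m-\theta)H(y,z|\mathcal A)\le(c-\theta b-\theta a)L.
$$
Since $\hat y=\xi$ determines $z$, the second bracket equals $-\mu H(\xi|\mathcal B)\le0$.

*State DD.* The first bracket has the same bound as in state ND. By Lemma 3(i), the second is at most
$$
(\theta-\beta a/m)H(y,z|\mathcal B)\le[\theta b-\mu a]^+L.
$$
The two bounds sum to $(c-\min(\mu a,\theta b)-\theta a)L$.

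*State NN.* Here $v_\sigma-\theta a=[g-\theta a]^+$. If $a\ge e$, then $z$ is a subvector of $y$, and Lemma 3(i) gives
$$
\phi\le(g/a-\theta)H(y|\mathcal A)\le[g-\theta a]^+L.
$$
If $a<e$, then $y$ is a subvector of $z$, and $\phi\le\theta[H(z|\mathcal B)-H(z|\mathcal A)]\le0$.

*State DN.* Here $v_\sigma-\theta a=\max(c-\beta a,\ g-\theta a,\ 0)$.

If $a\ge e$, then $z'$ is a subvector of $y$. Lemma 3(i) gives $H(z'|\mathcal A)\ge(e/a)H(y|\mathcal A)$ and $H(y,z|\mathcal B)\le(m/a)H(y|\mathcal B)$. Therefore
$$
\phi\le\Big(\frac ga-\theta\Big)\big[H(y|\mathcal A)-H(y|\mathcal B)\big]+\Big(\frac ca-\beta\Big)H(y|\mathcal B).
$$
The two entropy factors are nonnegative and sum to at most $aL$, which gives (13).

If $a<e$, then $y$ is a subvector of $z'$. Using $H(z'|\mathcal A)\ge H(z'|\mathcal B)$ and then Lemma 3(i) twice,
$$
\phi\le H(y,z|\mathcal B)-H(z'|\mathcal B)-\beta H(y|\mathcal B)\le\frac{c-\beta a}mH(y,z|\mathcal B)\le[c-\beta a]^+L.
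$$

This proves (13) in every state. Substitute (13) into (12), use (11), and let $n\to\infty$:
$$
(1+\mu)R\le\Big(\mu a+\sum_\sigma\lambda_\sigma v_\sigma\Big)L+C\log\ell .
$$
Since $L=\log P+O(1)$, we obtain $C_s(P)\le\Psi(\theta,\mu)\log P+O(\log\log P)$. Minimizing over the listed pairs completes the proof. ∎
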